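# Logarithmically Many Conventions Are Necessary and Sufficient for Well-Posed Equilibrium Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy regularization makes equilibrium selection well-posed at high temperature: the selected convention is unique and varies continuously with the game. We determine what well-posedness costs when the convention must also be nearly an equilibrium. A single convention is not enough. In games with $N$ agents and two actions, the best worst-case best-response gap of any continuous rule is $\frac12-(\frac12+o(1))\sqrt{\ln N/N}$, while coin flipping gives $\frac12$. We then allow $K$ continuous conventions and a continuous public gate. For every family of games with $d$ parameters, $\lfloor\log_2 d\rfloor+2$ conventions achieve every positive accuracy, whatever the number of agents, actions or stages. The classical bound is $d+1$. Our bound is sharp, including its leading constant: with $\log_2 d-2\log_2\log_2 d-3$ conventions, no fixed improvement on coin flipping can be guaranteed. For two agents with $m$ actions the answer is $\Theta(\log m)$, even with common payoffs. The upper bound holds for every continuous family of Brouwer fixed-point problems.

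## 1 Introduction

A team of agents usually has several self-consistent ways to coordinate. Xie et al. (2026) trace the instability of multi-agent LLM systems to the lack of a well-posed rule for choosing among these conventions. Their method, DICE, selects the heterogeneous quantal response equilibrium (HQRE). They obtain uniqueness when all temperatures exceed a coupling constant, and they also study a hierarchy in which a global gate mixes local policies.

High temperature moves play away from equilibrium, so a basic question remains. Can selection be both well-posed and accurate in every game, and if so, how much must be added to the system?

We study this question for all rules at once. A *convention* is any continuous map from games to mixed profiles. Examples are a unique HQRE, the unique solution of another continuously regularized problem, and the output of a continuous neural solver. A rule has $K$ conventions, and in every game at least one of them must be nearly an equilibrium. A public signal with $K$ values then makes joint play continuous and accurate everywhere.

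The required $K$ is the binary logarithm of the number of parameters of the game, up to lower-order terms. It does not grow as the accuracy improves. Our contributions are the following.

- **One convention.** We find the optimal worst-case gap in two-action games, including the constant of the second-order term (Theorem 3).
- **Sufficiency.** For every $d$-parameter family, $\lfloor\log_2d\rfloor+2$ conventions suffice (Theorem 4). This covers Nash equilibria, HQRE at any temperatures, and Bayesian Nash equilibria of incomplete-information Markov games.
- **Necessity.** In general $(1-o(1))\log_2d$ conventions are needed, even for a fixed gap below $\frac12$. Two agents with a common payoff need $\Omega(\log m)$ conventions for arbitrary accuracy (Theorem 7).

**Paper organization.** Section 2 reviews earlier work. Section 3 gives the model and treats one convention. Sections 4 and 5 state the upper and lower bounds, Section 6 discusses their scope, and Section 7 concludes. The appendices contain the proofs.

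## 2 Related Work

**Regularized equilibria.** Quantal response equilibrium is due to McKelvey and Palfrey (1995). Xie et al. (2026), Forkel et al. (2025) and Wang (2026) give uniqueness conditions at high temperature. Forkel et al. also show by example that such temperatures can prevent coordination. Our lower bounds apply to every continuous rule.

**Limits on equilibrium computation.** It is folklore that exact Nash equilibria have no continuous selection. Kohlberg and Mertens (1986) describe the global topology of the equilibrium graph, and Milionis et al. (2023) give topological obstructions to convergent dynamics. Lower bounds on the gap are known for small supports (Feder et al., 2007) and limited communication (Goldberg and Pastink, 2014). Duan et al. (2023) study learned solvers under a distribution of games. We know of no earlier bound showing that more than two continuous solvers can be necessary.

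**Topological complexity.** The least number of continuous branches of a multivalued solution is its Schwarz genus, which is at most $d+1$ (Schwarz, 1966). Smale (1987) and Vassiliev (1988) studied it for complex roots of polynomials, where it grows linearly. Vassiliev (2011) proved a logarithmic lower bound for real roots, with the output required to lie near an exact root. We require a small residual, as is usual for approximate equilibria.

**Sources of the proofs.** The upper bound uses a form of the fixed-point transfer (Dold, 1976). It also uses the principle that a stable section yields a true section up to twice the connectivity of the fibres (see Klein and Williams, 2007). The new step applies this principle to a join with a skeleton of the parameter space, which makes it recursive. A related doubling phenomenon appears in Kuhn and Pereira (2017).

The lower bound uses the Borsuk–Ulam computation for products of spheres (Fadell and Husseini, 1988; Ramos, 1996). Its commuting symmetries were suggested by Smith theory and by Helly-type arguments for group actions (Farb, 2009). Encoding a real variable by a group of two-action agents follows Babichenko (2016).

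| Approach | Conventions | Guarantee |
|---|---|---|
| Unique HQRE | 1 | Bias set by the temperature |
| Classical dimension bound | $d+1$ | Any positive gap |
| **This paper** | $\lfloor\log_2d\rfloor+2$ | Any positive gap; count asymptotically optimal |

## 3 Selection Framework and the Limits of a Single Convention

### 3.1 Families of games and well-posed rules

A game $\Gamma$ has $N$ agents, finite action sets and payoffs $U_i\in[0,1]$. Let $\Pi$ be the set of independent mixed profiles. The *best-response gap* of $\pi\in\Pi$ is

$$\operatorname{gap}(\Gamma,\pi)=\max_i\max_{a_i}\big[U_i(a_i,\pi_{-i})-U_i(\pi)\big].$$

A *$d$-parameter family* is a continuous map $b\mapsto\Gamma_b$ from a compact polyhedron $B$ of dimension at most $d$ to games with fixed action sets. The family of all games with $N$ agents and $m$ actions each has $d=Nm^N$.

**Definition 1 (Selection rule).** A rule with $K$ conventions consists of continuous maps $\pi^1,\dots,\pi^K:B\to\Pi$. The optimal gap is

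$$R_K=\inf_{\pi^1,\dots,\pi^K}\ \max_{b\in B}\ \min_{k}\ \operatorname{gap}(\Gamma_b,\pi^k(b)).$$

We write $R_K(N,m)$ for the family of all games of that size.

**Lemma 2 (Continuous gate).** *Suppose a rule has worst-case gap below $\varepsilon$. Then there is a continuous probability vector $\lambda(b)\in\mathbb R^K$ such that every convention with $\lambda_k(b)>0$ has gap below $\varepsilon$ at $b$.*

*Proof.* Normalize the weights $\max\{0,\varepsilon-\operatorname{gap}(\Gamma_b,\pi^k(b))\}$, whose sum is positive. ∎

A coordinator draws $k$ from $\lambda(b)$ and publishes it, and the agents play $\pi^k(b)$. Joint play is continuous in $b$, and after every announcement it is an $\varepsilon$-equilibrium. The message has $\lceil\log_2K\rceil$ bits.

Throughout, $\operatorname{clip}$ is the projection onto $[-1,1]$, and $c,C$ are positive absolute constants.

### 3.2 One convention

Suppose the temperatures are positive and continuous in the game, and the HQRE is always unique. Its graph is closed, so it is a rule with one convention. The following theorem therefore applies to every such temperature schedule.

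**Theorem 3 (Optimal gap of one convention).** *As $N\to\infty$,*

$$R_1(N,2)=\frac12-\Big(\frac12+o(1)\Big)\sqrt{\frac{\ln N}{N}}.$$

The proof is in Appendix A.

> **Implication.** Uniform play has gap at most $\frac12$ without looking at the game. In the worst case, no single continuous convention does appreciably better.

## 4 Selection Theory: Logarithmically Many Conventions Suffice

### 4.1 Continuous selection of fixed points

**Theorem 4 (Logarithmic selection).** *Let $B$ be a compact polyhedron of dimension at most $d$, where $d\ge1$. Let $X$ be a convex polytope and $F:B\times X\to X$ a continuous map. Put $K=\lfloor\log_2d\rfloor+2$. For every $\delta>0$ there are continuous maps $x^1,\dots,x^K:B\to X$ with*

$$\min_k\big\|F(b,x^k(b))-x^k(b)\big\|<\delta\qquad\text{for all }b\in B.$$

The proof is in Appendix B. It constructs one map that solves so many parameter values that the rest can be moved, continuously and by a small distance, onto a polyhedron of dimension $\lfloor d/2\rfloor$. Each additional map thus halves the dimension.

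### 4.2 Equilibria at every temperature and horizon

**Corollary 5 (HQRE and Nash equilibrium).** *Take any $d$-parameter family and $K=\lfloor\log_2d\rfloor+2$.*

1. *Let the temperatures $\alpha_i(b)$ be positive and continuous, and let $\delta>0$. There are $K$ conventions such that, in every game, one of them is within $\delta$ of its own logit response.*
2. *$R_K=0$.*

The dimension of the policy space does not enter Theorem 4, so the result extends to the discounted incomplete-information Markov games of Xie et al. Fix the finite spaces, the public-stream map and the discount factor. Treat any reward feedback as part of the observations, so that the set of information states is fixed.

**Corollary 6 (Incomplete information).** *Let $d$ be the total number of entries in the initial distribution, the transition and observation kernels, and the bounded reward tables. For every $\varepsilon>0$ there are $\lfloor\log_2d\rfloor+2$ continuous maps from models to independent mixtures of policies, such that in every model one of them is an $\varepsilon$-Bayesian Nash equilibrium.*

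Both corollaries are proved in Appendix B.3.

> **Main result.** A public signal of $\log_2\log_2d+O(1)$ bits makes selection well-posed at every accuracy, with no condition on coupling or temperature.

## 5 Lower Bounds: Logarithmically Many Conventions Are Needed

**Theorem 7 (Hard families).** *For every $K\ge1$ there are families with at most $5K^22^K$ parameters of the following two kinds.*

1. *Games with two agents, a common payoff and at most $C^K$ actions, for which $R_K\ge c/K$.*
2. *For every $N$, games with $N$ agents and two actions, for which*
$$R_K\ge\frac12-C\Big(\frac{K^22^K}{N}\Big)^{1/4}.$$

The construction uses a loop of games with five separated equilibria. At the start of the loop the game has a reflection symmetry that fixes exactly one equilibrium. Going around the loop exchanges that equilibrium with another.

We run $K$ such loops in parallel and add parameters that relabel the actions. A Borsuk–Ulam argument finds parameters at which the rule must treat all reflections alike. The gate must then supply $K$ independent weights, but it has only $K-1$ degrees of freedom. The proof is in Appendix C.

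**Corollary 8 (The number of conventions).**

1. *Fix $0\le\varepsilon<\frac12$ and $d\ge2$. The least $K$ such that every $d$-parameter family has $R_K\le\varepsilon$ satisfies*
$$\log_2d-2\log_2\log_2d-3\ \le\ K\ \le\ \lfloor\log_2d\rfloor+2.$$
2. *For each fixed $N\ge2$, the least $K$ with $R_K(N,m)=0$ is $\Theta(\log m)$. The same holds for common-payoff games.*
3. *If $K\le(1-\eta)\log_2N$ for a fixed $\eta>0$, then $R_K(N,2)\to\frac12$.*

## 6 Further Discussions

**Can the selected convention also be the best one?** Not with logarithmically many conventions. Let $b$ range over the probability simplex in $\mathbb R^m$. Two agents receive $b_a/\max_{a'}b_{a'}$ if both choose $a$, and $0$ otherwise.

Suppose that in each game one of $K$ conventions earns more than $\frac12$. In such a convention the first agent puts probability above $\frac12$ on a unique action $a$, and $b_a>0$. Weight these actions by the excess payoff over $\frac12$ and normalize. This gives a continuous self-map of the simplex that preserves every face, so it is onto. Its values have at most $K$ nonzero coordinates, hence $K\ge m$.

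**Is the rule efficient?** Theorem 4 is an existence result. It gives no efficient algorithm and no useful modulus of continuity. The lower bounds allow unlimited computation, so they apply to continuous networks of any size with $K$ output heads.

**What remains open?** For the family of all two-action games with $N$ agents, the required number lies between $(1-o(1))\log_2N$ and $N+\log_2N+2$. We have not determined its order. For two agents, we also do not know whether the number grows with $m$ at a fixed positive accuracy.

## 7 Conclusion

Continuity and accuracy are incompatible for a single convention. They become compatible once a public gate can choose among about $\log_2d$ conventions. In the worst case over two-action families, the achievable gap falls from $\frac12$ to $0$ within a window of $O(\log\log d)$ conventions.

## Appendix A. Proof for Section 3 (Theorem 3)

Actions are $x_i=\pm1$. Write $\Delta_i(\pi)=U_i(+1,\pi_{-i})-U_i(-1,\pi_{-i})$. The gap of agent $i$ is $|\Delta_i(\pi)|$ times the probability of its worse action. Let $N$ be large.

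**Lower bound.** For $\theta\in[-2N,2N]$ let

$$U_i(x)=\tfrac12+\tfrac12x_i\operatorname{clip}\Big(\sum_{j\ne i}x_j-\theta\Big).$$

Take a convention with gap at most $\varepsilon$, and let $M(\theta)=\sum_i\mathbb Ex_i$. Put $w=\sqrt{N\ln N}+2$ and $\kappa=1-2N^{-1/2}$. Suppose for contradiction that $N(1-2\varepsilon/\kappa)>w$.

If $M(\theta)-\theta=w$, Hoeffding's inequality gives $\Pr(\sum_{j\ne i}x_j-\theta<1)\le N^{-1/2}$. So $\Delta_i\ge\kappa$ for all $i$. Hence $M(\theta)\ge N(1-2\varepsilon/\kappa)>w$, and $\theta>0$. Symmetrically, $M(\theta)-\theta=-w$ forces $\theta<0$.

But the continuous function $M(\theta)-\theta$ starts above $w$ and ends below $-w$, so it reaches $w$ before it first reaches $-w$. This is a contradiction. Therefore $\varepsilon\ge\frac\kappa2(1-w/N)$.

**Upper bound.** Fix $\eta\in(0,1)$ and put $\beta=(1-\eta)\sqrt{\ln N/N}$. Let $\nu$ be the uniform profile, and define the continuous convention $\pi$ by $\mathbb Ex_i=\beta\operatorname{clip}(2\Delta_i(\nu))$.

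If $|\Delta_i(\pi)|\le1-2\beta$, agent $i$ has gap at most $(1-2\beta)(1+\beta)/2\le(1-\beta)/2$.

Otherwise, by symmetry, assume $\Delta_i(\pi)>1-2\beta$. The function $h(x)=(1-\Delta_i(x))/2$ lies in $[0,1]$ and has $\mathbb E_\pi h<\beta$. Under $\nu$, the variable $\ln(\pi(x)/\nu(x))$ has mean at least $\frac N2\ln(1-\beta^2)$ and variance $O(\ln N)$. By Chebyshev's inequality it is at least $-\frac{1-\eta}2\ln N$ with probability $1-o(1)$. Thus, uniformly over games,

$$\mathbb E_\nu h\le o(1)+N^{(1-\eta)/2}\beta=o(1).$$

So $\Delta_i(\nu)\ge\frac12$ and $\mathbb Ex_i=\beta$. The gap is again at most $(1-\beta)/2$. Let $\eta\to0$. ∎

## Appendix B. Proofs for Section 4

### B.1 Joins and suspension

The join $A*J$ of compact polyhedra consists of the formal sums $(1-t)a\oplus tj$ with $t\in[0,1]$, where a term of weight zero is ignored. We use two standard facts for $r\ge0$. Here $(-1)$-connected means nonempty.

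- **(T1)** The $r$-skeleton of a simplex is $(r-1)$-connected. The join of an $(r-1)$-connected polyhedron with a nonempty one is $r$-connected (Milnor, 1956).
- **(T2)** If $J$ is $r$-connected and $n\ge1$, the suspension map $J\to\Omega^n\Sigma^nJ$ is bijective on homotopy groups in degrees at most $2r$, and onto in degree $2r+1$. This is Freudenthal's theorem (Hatcher, 2002, Corollary 4.24), applied $n$ times.

Let $\mathcal L(J)$ be the space of maps $D^n\to S^{n-1}*J$ that restrict to the inclusion on $S^{n-1}$. Embed $J$ in $\mathcal L(J)$ by sending $j$ to the cone map $tv\mapsto tv\oplus(1-t)j$, where $\|v\|=1$.

**Lemma 9.** *Let $J$ be $r$-connected and $k\le2r+1$. Every map $(D^k,\partial D^k)\to(\mathcal L(J),J)$ is homotopic, relative to $\partial D^k$, to a map into $J$.*

*Proof.* Fix $j_0\in J$. Collapsing the contractible subcomplex $S^{n-1}*\{j_0\}$ gives a homotopy equivalence $q:S^{n-1}*J\to\Sigma^nJ$, which sends $S^{n-1}$ to the base point.

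The spaces $\mathcal L(J)$ and $\Omega^n\Sigma^nJ$ are corresponding fibres of the restriction fibrations $\operatorname{Map}(D^n,\cdot)\to\operatorname{Map}(S^{n-1},\cdot)$. So $q$ induces a weak equivalence between them. It carries the embedding of $J$ to the suspension map. By (T2), the pair $(\mathcal L(J),J)$ is $(2r+1)$-connected, which is the claim. ∎

### B.2 Halving the dimension (Proof of Theorem 4)

Write $\operatorname{res}(b,x)=\|F(b,x)-x\|$, with the Euclidean norm.

**Lemma 10 (Halving).** *Let $\dim B=d\ge1$, $r=\lfloor d/2\rfloor$ and $\delta>0$. There are a triangulation of $B$ with $r$-skeleton $B^{(r)}$, closed sets $B_0\cup B_1=B$, and continuous maps $x:B_0\to X$ and $y:B_1\to B^{(r)}$ such that*

$$\operatorname{res}(b,x(b))<3\delta\ \text{ on }B_0,\qquad \max_{z\in X}\|F(b,z)-F(y(b),z)\|<\delta\ \text{ on }B_1.$$

*Proof.* After rescaling, $X$ lies in the interior of the unit ball $D^n$, with $n\ge1$. We may assume $\delta<\operatorname{dist}(X,S^{n-1})$.

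**Step 1: local solution sets.** Triangulate $B$ so that $\|F(b,z)-F(b',z)\|<\delta$ for all $z$ whenever $b$ and $b'$ lie in one simplex. Triangulate $X$ so that every $\operatorname{res}(b,\cdot)$ varies by less than $\delta$ on each simplex.

For a closed simplex $\sigma$ of $B$, let $E_\sigma$ be the union of the closed simplices of $X$ that contain a point $z$ with $\operatorname{res}(b,z)\le\delta$ for some $b\in\sigma$. By Brouwer's theorem $E_\sigma$ is nonempty. Also $\operatorname{res}<3\delta$ on $\sigma\times E_\sigma$. Set

$$J_\sigma=\sigma^{(r)}*E_\sigma\ \subset\ B^{(r)}*X.$$

By (T1), $J_\sigma$ is $r$-connected. If $\tau$ is a face of $\sigma$, then $J_\tau\subset J_\sigma$.

**Step 2: a map into $\mathcal L$.** Let $P:D^n\to X$ be the nearest-point projection. For $z\in D^n$ put

$$\chi_b(z)=\max\{0,\ 1-\|z-F(b,Pz)\|/\delta\}.$$

If $z\ne F(b,Pz)$, let $e_b(z)$ be the point where the ray from $F(b,Pz)$ through $z$ meets $S^{n-1}$. Define

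$$H(b)(z)=(1-\chi_b(z))\,e_b(z)\ \oplus\ \chi_b(z)\,Pz.$$

This is jointly continuous, because $e_b(z)$ has weight zero wherever it is undefined. On $S^{n-1}$ we have $\chi_b=0$ and $e_b(z)=z$.

If $\chi_b(z)>0$, then $\operatorname{res}(b,Pz)<\delta$, since $P$ is nonexpansive and fixes $F(b,Pz)$. Hence $H(\sigma)\subset\mathcal L(E_\sigma)\subset\mathcal L(J_\sigma)$ for every $\sigma$.

**Step 3: compression.** We deform $H$, keeping $H(\sigma)\subset\mathcal L(J_\sigma)$, until $H(\sigma)\subset J_\sigma$ for every $\sigma$. Suppose this has been achieved on all simplices of dimension below $k$.

On a $k$-simplex $\sigma$, $H$ is a map $(\sigma,\partial\sigma)\to(\mathcal L(J_\sigma),J_\sigma)$. Since $k\le d\le2r+1$, Lemma 9 deforms it into $J_\sigma$ relative to the boundary.

Extend these homotopies over the higher simplices $\sigma'$ in order of dimension. To do so, compose with a retraction of $\sigma'\times[0,1]$ onto $(\sigma'\times\{0\})\cup(\partial\sigma'\times[0,1])$. The values over $\sigma'$ stay in $\mathcal L(J_{\sigma'})$, which completes the induction.

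**Step 4: reading off the maps.** We now have a continuous map

$$H(b)=(1-t(b))\,y(b)\oplus t(b)\,x(b).$$

For $b\in\sigma$ it satisfies $y(b)\in\sigma^{(r)}$ when $t(b)<1$, and $x(b)\in E_\sigma$ when $t(b)>0$. Take $B_0=\{t\ge\frac12\}$ and $B_1=\{t\le\frac12\}$. ∎

*Proof of Theorem 4.* We use induction on $d$, for all $\delta$ at once. In dimension zero $B$ is finite, and one map suffices by Brouwer's theorem.

For $d\ge1$ apply Lemma 10. Choose maps $\tilde x^k$ on $B^{(r)}$ that achieve accuracy $\delta$. The maps $\tilde x^k\circ y$ achieve accuracy $2\delta$ on $B_1$, and $x$ achieves accuracy $3\delta$ on $B_0$. Extend all of them to maps $B\to X$ by Tietze's theorem followed by $P$.

Since $\delta$ is arbitrary, the number of maps satisfies $K(d)\le1+K(\lfloor d/2\rfloor)$ with $K(0)=1$. This gives $K(d)\le\lfloor\log_2d\rfloor+2$. ∎

### B.3 Proofs of Corollaries 5 and 6

For Corollary 5(1), take $X=\Pi$ and let $F$ be the logit response, $F_i(b,\pi)(a)\propto\exp(U_i(a,\pi_{-i})/\alpha_i(b))$.

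For (2), use a constant temperature $\alpha$. With at most $m$ actions, the logit response to $\pi_{-i}$ loses at most $\alpha\ln m$ relative to a best response. A profile with residual below $\delta$ therefore has gap at most $\alpha\ln m+\sqrt m\,\delta$. Let $\alpha,\delta\to0$.

For Corollary 6, the models form a polytope of dimension at most $d$. Truncate the horizon so that every return changes by at most $\varepsilon/4$. The truncated game has a finite normal form whose payoffs are polynomials in the parameters. After rescaling payoffs, Corollary 5(2) gives a rule with gap below $\varepsilon/2$ in this normal form. Append a fixed continuation to every policy. A deviation in the original game then gains less than $\varepsilon$. ∎

## Appendix C. Proofs for Section 5

### C.1 A topological obstruction

Fix $K$, and set

$$L=5K^2,\qquad D_j=2^{j-1}L,\qquad T=\prod_{j=1}^KS^{D_j}.$$

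The group $G=\{\pm1\}^K$ acts freely on $T$ by signs. For $u\in T$, let $u^{(j)}$ be $u$ with its component $u_j$ negated.

Let $B_K$ be the quotient of $[-1,1]^K\times T$ that identifies $(s,u)$ with $(s,u^{(j)})$ whenever $s_j=\pm1$. It is a product of double mapping cylinders of the coverings $S^{D_j}\to\mathbb{RP}^{D_j}$. So it is a compact polyhedron, of dimension

$$d_K=\sum_j(D_j+1)\le5K^22^K.$$

Let $Y$ be a set of five labels with two involutions $\iota_-$ and $\iota_+$. Assume that $\iota_\pm$ has exactly one fixed label $y_\pm$, and that $y_-\ne y_+$.

Call a family over $B_K$ *$\varepsilon$-decodable* if there are locally constant maps

$$\operatorname{dec}_j:\{(s,u,\pi):\operatorname{gap}(\Gamma_{s,u},\pi)<\varepsilon\}\to Y,\qquad j=1,\dots,K,$$

such that

$$\operatorname{dec}_j(s,u^{(j)},\pi)=\iota_\pm\operatorname{dec}_j(s,u,\pi)\qquad\text{when }s_j=\pm1.\tag{1}$$

**Lemma 11.** *An $\varepsilon$-decodable family over $B_K$ has $R_K\ge\varepsilon$.*

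*Proof.* Otherwise take a rule with gap below $\varepsilon$, and its gate $\lambda$ from Lemma 2. Define $\Phi:[-1,1]^K\times T\to\mathbb R^L$ by

$$\Phi_{k,j,y}(s,u)=\lambda_k(s,u)\,\mathbf 1\big[\operatorname{dec}_j(s,u,\pi^k(s,u))=y\big],$$

with value $0$ when $\lambda_k=0$. This map is continuous.

Choose $c_1,\dots,c_K\in(0,1)$ such that $1,c_1,\dots,c_K$ are linearly independent over $\mathbb Q$. For nonempty $S\subset[K]$ and $j\in[K]$, put

$$\widehat\Phi_S(s,u)=\sum_{g\in G}\Big(\prod_{l\in S}g_l\Big)\Phi(s,gu),\qquad \psi_j(s,u)=c_j-2^{-K}\sum_{g\in G}\sum_k\Phi_{k,j,y_-}(s,gu).$$

The vector $\widehat\Phi=(\widehat\Phi_S)_S$ vanishes at $(s,u)$ exactly when $\Phi(s,\cdot)$ is constant on the orbit $Gu$.

**Step 1: boundary signs.** Suppose $\widehat\Phi(s,u)=0$ and $s_j=\pm1$. The points $(s,u)$ and $(s,u^{(j)})$ coincide in $B_K$, so they have the same gate and conventions. They also have the same $\Phi$. By (1), every convention of positive weight has its $j$-th label fixed by $\iota_\pm$, so that label is $y_\pm$. Thus $\psi_j=c_j-1<0$ if $s_j=-1$, and $\psi_j=c_j>0$ if $s_j=1$.

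**Step 2: a common zero.** Let $\gamma_j$ be the tautological line bundle of the $j$-th factor of $T/G=\prod_j\mathbb{RP}^{D_j}$. For each $s$, $\widehat\Phi(s,\cdot)$ is a section of

$$\xi=\bigoplus_{S\ne\emptyset}\Big(\bigotimes_{j\in S}\gamma_j\Big)^{\oplus L}.$$

Its rank is $L(2^K-1)=\dim T$. The mod 2 cohomology of $T/G$ is $\mathbb F_2[w_1,\dots,w_K]/(w_j^{D_j+1})$. In this ring, the top Stiefel–Whitney class of $\xi$ is

$$\prod_{S\ne\emptyset}\Big(\sum_{j\in S}w_j\Big)^L=\prod_jw_j^{D_j}\ne0.$$

Indeed, choosing $w_{\max S}$ in every factor gives the leading monomial for the lexicographic order with $w_K>\dots>w_1$. That monomial is $\prod_jw_j^{D_j}$ and has coefficient one. All other monomials of this degree vanish in the ring.

Hence a generic section of $\xi$ has an odd number of zeros, since the top Stiefel–Whitney class is the mod 2 Euler class (Milnor and Stasheff, 1974).

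Now view $(\widehat\Phi,\psi)$ as a section of $\xi\oplus\mathbb R^K$ over $[-1,1]^K\times T/G$. By Step 1, the straight-line homotopy from it to $(\widehat\Phi(s,u),s)$ has no zero on the boundary. Neither does the further homotopy $(\widehat\Phi(ts,u),s)$, $t\in[0,1]$.

Such homotopies preserve the generic number of zeros modulo two, and for $(\widehat\Phi(0,u),s)$ that number is odd. So $(\widehat\Phi,\psi)$ has a zero.

**Step 3: too few weights.** At this zero, $c_j=\sum_k\Phi_{k,j,y_-}$ is the sum of a subset of $\lambda_1,\dots,\lambda_K$, for every $j$. Also $1=\sum_k\lambda_k$. So $K+1$ rationally independent numbers lie in the rational span of $K$ numbers, a contradiction. ∎

### C.2 A loop with five critical points

Identify $\mathbb R^2$ with $\mathbb C$, and let $Q=[-3,3]^2$. For $s\in[-1,1]$ put

$$\omega(s)=2+2e^{\mathrm i\pi s},\qquad p_s(z)=z^3-3z+\omega(s),\qquad f_s=-|p_s|^2.$$

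Here $\pi$ is the circle constant. We need three properties.

**(a) Five distinct critical points.** Since $\nabla f_s=-2p_s\overline{p_s'}$, the critical points are the roots of $p_s$ and the points $\pm1$. They are distinct because $\omega(s)\ne\pm2$. Let $Y$ label their five continuous branches over $[-1,1]$.

Fix $\rho>0$ below one third of the minimum distance between branches. If $z$ is within $\rho$ of a critical point of $f_s$, let $\operatorname{lab}_s(z)\in Y$ be the label of that point. It is locally constant in $(s,z)$.

**(b) Two different reflections.** We have $\omega(\pm1)=0$, so $f_{\pm1}$ is even. The reflection $z\mapsto-z$ at $s=\pm1$ defines an involution $\iota_\pm$ of $Y$. Its only fixed label $y_\pm$ is the one located at $0$.

As $\omega$ moves from $0$ to $2$ along the real axis, the roots $0$ and $\sqrt3$ meet at the double root of $z^3-3z+2=(z-1)^2(z+2)$. The loop $\omega(s)$ bounds a disc containing this simple branch point and no other. It therefore exchanges the roots $0$ and $\sqrt3$, and so $y_-\ne y_+$.

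**(c) Inward gradient.** All roots $\zeta$ of $p_s$ have $|\zeta|<3$, because $|\omega|\le4$ while $|z^3-3z|\ge18$ for $|z|\ge3$. On the side $\operatorname{Re}z=3$ of $Q$,

$$\partial_1\ln|p_s|^2=2\sum_\zeta\frac{3-\operatorname{Re}\zeta}{|z-\zeta|^2}>0.$$

The other sides are handled in the same way. So the outward derivative of $f_s$ is negative on each closed side of $Q$.

### C.3 Two agents with a common payoff (Proof of Theorem 7(1))

**Step 1: one loop as a finite game.** Let $C_0>0$ bound the norm of the Hessian of $f_s$ on $Q$, for all $s$. Consider the game on $Q\times Q$ with common payoff

$$\varphi_s(x,y)=f_s(x)+f_s(y)-C_0\|x-y\|^2.$$

The payoff is strictly concave in each action, so every mixed equilibrium is a pure pair $(x,y)$. Add the first-order conditions for moving $x$ toward $y$ and $y$ toward $x$:

$$4C_0\|x-y\|^2\le\langle\nabla f_s(x)-\nabla f_s(y),x-y\rangle\le C_0\|x-y\|^2.$$

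Hence $x=y$. By (c) this point is interior, so it is a critical point of $f_s$.

Rescale $\varphi_s$ into $[0,1]$ by an increasing affine map independent of $s$. There are a finite set $A=-A\subset Q$ and $\varepsilon_0\in(0,1)$ with the following property, for every $s$:

> If a profile of the game restricted to $A\times A$ has gap at most $\varepsilon_0$, then the mean action of the first agent is within $\rho$ of a critical point of $f_s$.

If not, take counterexamples on finer and finer symmetric grids, with gaps tending to zero. A subsequential weak limit is an equilibrium on $Q\times Q$ whose first mean is not critical, which is impossible.

**Step 2: relabelling the actions.** Let $M=1+\sum_jD_j$. For $i\in[M]$ put $\ell_{ij}(u)=\sum_{h=0}^{D_j}u_{jh}\,i^h$. For fixed $u$ and $j$, this vanishes for at most $D_j$ indices $i$. So the functions

$$t_i(u)=\frac{\prod_j|\ell_{ij}(u)|}{\max_{i'}\prod_j|\ell_{i'j}(u)|}$$

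are well defined and continuous, with $\max_it_i=1$. Where $t_i>0$, let $g_i(u)=(\operatorname{sign}\ell_{ij}(u))_j\in G$. It acts coordinatewise on $A^K$.

Each agent has the action set $A^K\times[M]$, of size at most $C^K$. Put $\Psi_s(x,y)=\frac1K\sum_j\varphi_{s_j}(x_j,y_j)$. The common payoff is

$$U\big((x,i),(y,i')\big)=\tfrac13\big[t_i+t_{i'}+t_it_{i'}\,\Psi_s(g_ix,g_{i'}y)\big],$$

where the last term is zero if $t_it_{i'}=0$. It is continuous in $(s,u)$.

Replacing $u$ by $u^{(j)}$ preserves every $t_i$ and flips the $j$-th sign of every $g_i$. If $s_j=\pm1$, the payoffs are unchanged by (b). So this is a family over $B_K$.

**Step 3: decoding.** Take a profile with gap below $\varepsilon=\varepsilon_0/(6K)$. Let $m_1,m_2$ be the two agents' expectations of $t_i$. Let $\nu_1,\nu_2$ be their laws of $g_ix$ after reweighting by $t_i$, chosen arbitrarily if the total weight is zero.

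The first agent can deviate to an index with $t_i=1$ and any value of $g_ix$. Therefore

$$3\varepsilon\ \ge\ (1-m_1)+m_2\Big[\max_x\Psi_s(x,\nu_2)-\Psi_s(\nu_1,\nu_2)\Big],$$

and symmetrically for the second agent. Thus $m_1,m_2\ge\frac12$, and $(\nu_1,\nu_2)$ has gap at most $6\varepsilon$ in $\Psi_s$.

An agent's gap in $\Psi_s$ is the average of its $K$ coordinate gaps. So the $j$-th marginals have gap at most $\varepsilon_0$ in $\varphi_{s_j}$. By Step 1 we may define $\operatorname{dec}_j$ as $\operatorname{lab}_{s_j}$ of the mean of the $j$-th marginal of $\nu_1$.

This mean is continuous in $(u,\pi)$ and changes sign under $u\mapsto u^{(j)}$. So $\operatorname{dec}_j$ is locally constant and satisfies (1). Lemma 11 gives $R_K\ge\varepsilon_0/(6K)$. ∎

### C.4 Two actions (Proof of Theorem 7(2))

By compactness, choose $\kappa_0>0$ such that any $z\in Q$ with $\|\nabla f_s(z)\|_\infty<\kappa_0$ is within $\rho$ of a critical point of $f_s$. Fix $\delta\in(0,\frac14)$ and put $u_*=\delta/(2d_K)$.

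**The game.** For each $j\in[K]$, $l\in\{1,2\}$ and $h\in\{0,\dots,D_j\}$, create a group of $q$ agents with actions $\pm1$. Let $\bar x_{jlh}$ be the average action of the group. Define $Z_j\in\mathbb R^2$ and functions $v_{jl}$ on $\mathbb R^2$ by

$$Z_{jl}=\frac{\sum_hu_{jh}\bar x_{jlh}}{\|u_j\|_1},\qquad v_{jl}(Z)=\operatorname{clip}\Big(\frac{\partial_lf_{s_j}(z(Z))}{\kappa_0}\Big).$$

Here $z(Z)=3\operatorname{clip}(Z/\delta)\in Q$, with the clip applied coordinatewise. An agent in group $(j,l,h)$ who plays $x$ receives

$$\tfrac12+\tfrac12\,x\,\operatorname{clip}(u_{jh}/u_*)\,v_{jl}(Z_j).$$

If $s_j=\pm1$, then $v_{jl}$ is odd, so negating $u_j$ leaves all payoffs unchanged. This is a family over $B_K$ with $2d_Kq$ agents.

**Concentration.** The function $v_{jl}$ is $O(1/\delta)$-Lipschitz. Under any independent profile, conditionally on any one agent's action, the mean of $\|Z_j-\mathbb EZ_j\|$ is $O(q^{-1/2})$. Take $q=\lceil C_1\delta^{-4}\rceil$ for a large absolute constant $C_1$. Then the corresponding conditional mean of $v_{jl}(Z_j)$ is within $\delta$ of $v_{jl}(\mathbb EZ_j)$.

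**Decoding.** Take a profile with gap below $\frac12-2\delta$, and suppose $v_{jl}(\mathbb EZ_j)=1$. Consider an agent in a group $(j,l,h)$ with $|u_{jh}|\ge u_*$. It prefers the action $\operatorname{sign}u_{jh}$ by at least $1-\delta$. So it plays the other action with probability at most

$$\frac{1/2-2\delta}{1-\delta}\le\frac12-\delta.$$

Since $\|u_j\|_1\ge1$, the remaining groups have total weight at most $d_Ku_*=\delta/2$ in $Z_{jl}$. Therefore

$$\mathbb EZ_{jl}\ \ge\ 2\delta(1-\delta/2)-\delta/2\ \ge\ \delta.$$

The $l$-th coordinate of $z(\mathbb EZ_j)$ is then $3$. By (c) we get $v_{jl}(\mathbb EZ_j)<0$, a contradiction. The value $-1$ is excluded in the same way.

Hence $\|\nabla f_{s_j}(z(\mathbb EZ_j))\|_\infty<\kappa_0$, and we may define $\operatorname{dec}_j=\operatorname{lab}_{s_j}(z(\mathbb EZ_j))$. This map is locally constant and satisfies (1). Lemma 11 gives $R_K\ge\frac12-2\delta$.

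Given $N$, take $\delta=C_2(d_K/N)^{1/4}$ for a large absolute constant $C_2$. If $\delta\ge\frac14$, the claimed bound is trivial. Otherwise $2d_Kq\le N$, and we add dummy agents. ∎

### C.5 Proof of Corollary 8

All upper bounds follow from Corollary 5.

For (1), let $K=\lfloor\log_2d-2\log_2\log_2d-3\rfloor$ and assume $K\ge1$. Then $5K^22^K\le d$. Theorem 7(2) with large $N$ gives a family with $R_K>\varepsilon$.

For (2) and (3), note that a rule on all games of a given size pulls back to any family of such games. Part (3) then follows from Theorem 7(2).

For (2), duplicate actions and add agents whose actions affect no payoff. Merging the duplicates and dropping the added agents is continuous and does not increase the gap. So Theorem 7(1) gives a positive optimal gap whenever $m\ge C^K$ and $N\ge2$, already among common-payoff games. ∎
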